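# Discovering Dynamics with Kolmogorov–Arnold Networks: An Elementary Proof of the Error Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector field of a dynamical system can be learned from a sampled trajectory by fitting a two-layer B-spline Kolmogorov–Arnold network (KAN) to the equations of a linear multistep method (LMM). Hu, Tian and Guo bounded the resulting error by a discretization term plus an approximation term. We give a short, self-contained proof of their theorem that does not use the Kolmogorov–Arnold representation. It compares the learned network with an explicit network that has one hidden node, and it yields a convergence rate at every width. For Lipschitz fields in $\mathbb R^d$ and widths at least $d+2$, we also remove the width and the network's Lipschitz constant from the bound.

## 1. Introduction

The law governing a dynamical system is often unknown even when its states can be measured. The discovery problem asks for the field $\boldsymbol f$ in
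$$
\boldsymbol x'(t)=\boldsymbol f(\boldsymbol x(t)),\qquad 0\le t\le T, \tag{1.1}
$$
given the values of one solution at equally spaced times.

Raissi, Perdikaris and Karniadakis [13] trained a neural network on the residual of an LMM. Keller and Du [5] developed the stability theory of this inverse use of LMMs. Du, Gu, Yang and Zhou [3] bounded the grid error for an arbitrary approximating class, and Liu and Gu [8] extended such bounds to the whole trajectory. For spline KANs, dimension-free rates are known when the target is assumed to have a regular representation [7, 9]. Such rates fail for general Sobolev functions on a cube [11].

The main theorem of Hu, Tian and Guo [4, Theorem 4.1] concerns KANs of degree $k$, grid size $G$ and width $N$, trained with an LMM of order $p$ and step $h$. For each component $f$ of $\boldsymbol f$, it states that
$$
|f_{\mathcal{NN}}-f|_{2,h}<C\kappa_2(\boldsymbol A_h)\bigl(h^p+2RN(L_Gd+1)\,\omega_f(\delta)\bigr), \tag{1.2}
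$$
where
$$
\delta=\min\Bigl\{\frac1{\sqrt{2k-2}},\ \sqrt{\frac k{12}}\cdot\frac1G\Bigr\}. \tag{1.3}
$$
It also states that the error tends to zero when the condition numbers $\kappa_2(\boldsymbol A_h)$ are bounded. Here $L_G$ is the Lipschitz constant of the outer splines of an approximating network, whose existence is part of the claim. No bound on $L_G$ is given in [4]. The remaining notation is recalled below.

The proof in [4] rests on a Kolmogorov–Arnold representation of $f$, an extension theorem, a spline estimate from [2], and Theorem 5.1 of [3]. It also bounds the spline errors of the functions in the representation by $\omega_f$, although the spline estimate gives their own moduli of continuity. This step needs an additional hypothesis: applied to $0=\psi(y_1)-\psi(y_1)$, it would make every continuous $\psi$ a spline.

We avoid the representation altogether. The error in (1.2) is a root mean square, so the comparison network may be wrong at a small fraction of the samples. One hidden node then suffices. Its inner functions compute the number of the grid cell containing the input, and its outer function returns a value of $f$ on that cell. A random shift of the grid keeps most samples away from the cell walls.

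The ingredients have a history. Staircase inner functions go back to Kolmogorov [6]. The closest constructions are those of Schmidt-Hieber [14] and of Shen, Yang and Zhang [15], who encode cells by digits outside a small exceptional set in deep ReLU networks. Lemma 2.1 is a form of the classical estimate for Schoenberg's operator [2, 10], proved by Bernstein's probabilistic method [1]. Lemma 4.1 is Theorem 5.1 of [3], with the approximation error measured on the grid. Obtaining a product from a difference quotient, as in Section 2.3, is a familiar device in network approximation [12]. None of these results is assumed below.

Sections 2.1 and 2.2 construct the comparison network. Section 2.3, which is not needed for (1.2), removes $N$ and $L_G$ from the bound for Lipschitz fields. Section 3 recalls the multistep equations, and Section 4 proves the error estimate.

## 2. Approximation by B-Spline KANs

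Throughout, $\boldsymbol x\in C^\infty([0,T])^d$ solves (1.1) and $\Delta=\boldsymbol x([0,T])$. The field $\boldsymbol f$ is defined on a bounded neighborhood $\Delta'$ of $\Delta$, and $R=R_{\Delta'}$ is the least number with $\Delta'\subset[-R,R]^d$. We fix a component $f$ of $\boldsymbol f$. It is continuous on $\Delta$, because $f\circ\boldsymbol x$ is continuous and $\boldsymbol x:[0,T]\to\Delta$ is a closed surjection. In this section we assume that $f$ is not constant on $\Delta$.

Constants $C,C_0,C_1$ may depend on the system and on the LMM, but never on $h,k,G,N$. For $k=1$, the first entry in (1.3) is $+\infty$. Using the second entry when $k\le G$ and the first when $k>G$, we get
$$
\delta\le\max\{k,G\}^{-1/2}\le1. \tag{2.1}
$$

### 2.1. Networks and splines

**Definition 2.1 (Modulus of continuity).** For a function $g$ on a set $E$, let
$$
\omega_g^E(s)=\sup\{|g(\boldsymbol y)-g(\boldsymbol z)|:\ \boldsymbol y,\boldsymbol z\in E,\ \|\boldsymbol y-\boldsymbol z\|_2\le s\}.
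$$
We omit $E$ when it is the whole domain of $g$. In particular, $\omega_f=\omega_f^{\Delta'}$.

**Definition 2.2 (Two-layer B-spline KANs).** A spline of degree $n$ on a compact interval is a $C^{n-1}$ function that is a polynomial of degree at most $n$ on each of $G$ equal subintervals. For $n=0$ it is a step function. The class $\mathcal{NN}(k,G,N)$ consists of the functions
$$
\boldsymbol y\mapsto\sum_{j=1}^N g_j\Bigl(\sum_{i=1}^d\psi_{j,i}(y_i)\Bigr),\qquad \boldsymbol y\in[-R,R]^d,
$$
where each $\psi_{j,i}$ is a spline of degree $k$ on $[-R,R]$, and each $g_j$ is a spline of degree $k$ on an interval containing the range of its argument.

These classes increase with $N$. An affine change of the hidden variables moves the outer intervals to any prescribed interval. All results below remain valid for larger classes, such as those with free knots.

**Lemma 2.1 (Splines as averages).** *Let $g$ be continuous on a compact interval $I$, and let $n\in\{k-1,k\}$. There is a spline $\tilde g$ of degree $n$, with values in $g(I)$, such that*
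$$
\|g-\tilde g\|_\infty\le4\,\omega_g(|I|\delta).
$$
*If $n\ge1$ and $g$ is $L$-Lipschitz, then so is $\tilde g$.*

*Proof.* Take $I=[0,1]$ and extend $g$ continuously by constants. Since
$$
|g(y)-g(s)|\le(1+|y-s|/\delta)\,\omega_g(\delta),
$$
the error bound holds for any function $\tilde g(s)=\mathbb E\,g(Y_s)$ with $\mathbb E|Y_s-s|\le3\delta$.

If $\delta=1/\sqrt{2k-2}$, then $n\ge k-1\ge1$. Let $nY_s$ be binomial with parameters $n$ and $s$, so that $\mathbb E|Y_s-s|\le1/(2\sqrt n)\le\delta$. Then $\tilde g$ is a polynomial of degree at most $n$. Its derivative is an average of the difference quotients $n\bigl(g(\frac{j+1}n)-g(\frac jn)\bigr)$, which gives the Lipschitz claim.

Otherwise, let $U_1,\dots,U_n$ be independent and uniform on $[-\frac1{2G},\frac1{2G}]$. Let $Y_s$ be $s+U_1+\dots+U_n$ rounded to the nearest point of $G^{-1}(\mathbb Z+\frac{n+1}2)$. Then
$$
\mathbb E|Y_s-s|\le\frac1{2G}+\sqrt{\frac n{12}}\cdot\frac1G\le3\delta.
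$$
Here $\tilde g$ is obtained by $n$ moving averages from a step function with knots $G^{-1}(\mathbb Z+\frac n2)$. Each average raises the degree and the smoothness by one and shifts the knots by $\frac1{2G}$. So $\tilde g$ is a spline of degree $n$ with knots $G^{-1}\mathbb Z$. The first average is a piecewise linear interpolant of $g$, and further averages preserve its Lipschitz constant. ∎

Apply the lemma with $n=k$ to the inner and outer functions of one hidden node. As in [4], the triangle inequality gives
$$
\Bigl|g\Bigl(\sum_i\psi_i(y_i)\Bigr)-\tilde g\Bigl(\sum_i\tilde\psi_i(y_i)\Bigr)\Bigr|\le\|g-\tilde g\|_\infty+\operatorname{Lip}(\tilde g)\sum_i\|\psi_i-\tilde\psi_i\|_\infty. \tag{2.2}
$$

**Lemma 2.2 (Change of scale).** *For $\rho\ge\delta$, we have $\omega_f^\Delta(\rho)+\rho\le C(\rho/\delta)\,\omega_f(\delta)$.*

*Proof.* Any $\boldsymbol y,\boldsymbol z\in\Delta$ are joined in $\Delta'$ by a path of length at most $C\|\boldsymbol y-\boldsymbol z\|_2$. Indeed, use the segment if $\|\boldsymbol y-\boldsymbol z\|_2<\operatorname{dist}(\Delta,\mathbb R^d\setminus\Delta')$, and the trajectory otherwise. Cutting the path into pieces of length at most $\delta$ gives
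$$
|f(\boldsymbol y)-f(\boldsymbol z)|\le(1+C\|\boldsymbol y-\boldsymbol z\|_2/\delta)\,\omega_f(\delta).
$$
This bounds $\omega_f^\Delta(\rho)$. For one fixed pair with $f(\boldsymbol y)\ne f(\boldsymbol z)$, it also gives $1\le C\omega_f(\delta)/\delta$, which bounds $\rho$. ∎

### 2.2. Approximation with one hidden node

Let $\mathcal C$ be a finite set of *cuts* that divide $[-R,R]$ into intervals of length at most $\rho/\sqrt d$. Put $\nu=|\mathcal C|+1$. For $\eta>0$, define
$$
\sigma(s)=\sum_{c\in\mathcal C}\min\Bigl\{1,\frac{(s-c)_+}\eta\Bigr\},\qquad S(\boldsymbol y)=\sum_{i=1}^d\nu^{i-1}\sigma(y_i).
$$
Each summand of $S$ is $(\nu^d/\eta)$-Lipschitz. Let
$$
V=\{\boldsymbol y\in\Delta:\operatorname{dist}(y_i,\mathcal C)\ge\eta\ \text{ for all }i\}.
$$
On $V$, the number $\sigma(y_i)$ counts the cuts below $y_i$, and these counts are the base-$\nu$ digits of the integer $S(\boldsymbol y)$. Hence the compact sets $Q_j=V\cap\{S=j\}$, $j\in\mathbb Z$, partition $V$. Only finitely many are nonempty, and
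$$
\operatorname{diam}Q_j\le\rho. \tag{2.3}
$$

**Theorem 2.1 (Upper bound with one node).** *Let $|\cdot|_2$ denote the root mean square over a finite list of points of $\Delta$, and put $\rho=\delta^{1/(d+4)}$. There is a network $\phi\in\mathcal{NN}(k,G,1)$ whose inner splines are $1$-Lipschitz, whose outer spline has Lipschitz constant $L_G=C_1\rho/\delta$, and which satisfies*
$$
|f-\phi|_2\le\omega_f^\Delta(\rho)+C\rho\le CL_G\,\omega_f(\delta). \tag{2.4}
$$
*The constants do not depend on the list.*

*Proof.* Take $\eta=\rho^3$. Let the cuts be the points of $[-R,R]$ in a uniformly random translate of $(\rho/\sqrt d)\mathbb Z$, so that $\nu\le C/\rho$. A given point of $\Delta$ lies outside $V$ with probability at most
$$
d\cdot\frac{2\eta}{\rho/\sqrt d}=2d^{3/2}\rho^2.
$$
Fix a translate for which at most this fraction of the list lies outside $V$.

For each integer $j$, let $g(j)$ be any value of $f$ on $Q_j$, or $0$ if $Q_j$ is empty, and interpolate linearly. With $B=\max_\Delta|f|$, the function $g$ is bounded by $B$ and is $2B$-Lipschitz. By (2.3), the error $|f-g\circ S|$ is at most $\omega_f^\Delta(\rho)$ on $V$. It is at most $2B$ on the rest of $\Delta$. Therefore
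$$
|f-g\circ S|_2\le\omega_f^\Delta(\rho)+C\rho.
$$

Put $\lambda=\nu^d/\eta\le C\rho^{-d-3}=C\rho/\delta$, and write $g\circ S$ with inner sum $S/\lambda$ and outer function $s\mapsto g(\lambda s)$. The inner functions are now $1$-Lipschitz, so their sum ranges in an interval of length $2Rd$. The outer function has Lipschitz constant $2B\lambda\le L_G$ for a suitable $C_1$.

Replace these functions by the splines of Lemma 2.1, which keep their Lipschitz constants. By (2.2), this adds an error of at most $16RdL_G\delta\le C\rho$. The second inequality in (2.4) follows from Lemma 2.2. ∎

### 2.3. An upper bound without $L_G$

For a Lipschitz field we can keep the cuts fixed as $k$ and $G$ grow, and correct the error near the cell walls by one product term.

**Lemma 2.3 (Lipschitz representation on a trajectory).** *Suppose that $\boldsymbol f$ is Lipschitz on $\Delta$. Then*
$$
f(\boldsymbol y)=\sum_{i=1}^d g_i\bigl(y_i+3RS(\boldsymbol y)\bigr)+W(\boldsymbol y)\,g_0(\boldsymbol\ell\cdot\boldsymbol y),\qquad\boldsymbol y\in\Delta, \tag{2.5}
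$$
*where $\boldsymbol\ell\in\mathbb R^d$, the functions $g_0,\dots,g_d$ are Lipschitz on $\mathbb R$, and $S,W$ are sums of Lipschitz functions of single coordinates.*

*Proof.* Solutions of (1.1) lying in $\Delta$ are unique in both time directions, and $\boldsymbol x$ is not constant. So $\boldsymbol x'$ never vanishes, and $\boldsymbol x$ is either injective or runs periodically around a simple closed curve. Thus $\Delta$ is a $C^1$ embedded arc or circle, with tangent $\boldsymbol f(\boldsymbol z)$ at $\boldsymbol z$.

Call a real function $\Psi$ a *chart* on $K\subset\Delta$ if $|\Psi(\boldsymbol y)-\Psi(\boldsymbol z)|\ge c\|\boldsymbol y-\boldsymbol z\|_2$ on $K$ for some $c>0$. Every Lipschitz function on $K$ then has the form $g\circ\Psi$ with $g$ Lipschitz on $\Psi(K)$, and $g$ extends to a Lipschitz function on $\mathbb R$. By the mean value theorem, $\boldsymbol\ell\cdot\boldsymbol y$ is a chart near $\boldsymbol z$ whenever $\boldsymbol\ell\cdot\boldsymbol f(\boldsymbol z)\ne0$. By compactness, there is therefore a $\rho>0$ such that some coordinate is a chart on each subset of $\Delta$ of diameter at most $\rho$.

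*Choice of the cuts.* By Sard's theorem in one variable, almost every real number is a regular value of all the coordinates of $\boldsymbol x(t)$, and so is attained by them only finitely often. Choose the cuts $\mathcal C$ of Section 2.2, for this $\rho$, among such numbers. Then
$$
Z=\{\boldsymbol z\in\Delta:z_i\in\mathcal C\text{ for some }i\}
$$
is finite. Choose $\boldsymbol\ell$ orthogonal to none of the vectors $\boldsymbol f(\boldsymbol z)$, $\boldsymbol z\in Z$, and to no difference of distinct points of $Z$. Then $\boldsymbol\ell\cdot\boldsymbol y$ is injective on $Z$ and is a chart near each point of $Z$, so it is a chart on a neighborhood of $Z$ in $\Delta$. By compactness, we can fix $\eta>0$ so that this neighborhood contains
$$
U=\{\boldsymbol y\in\Delta:\operatorname{dist}(y_i,\mathcal C)\le2\eta\text{ for some }i\}.
$$
Define $S$, $V$ and $Q_j$ as in Section 2.2.

*Away from the cuts.* The function $\Psi_i=y_i+3RS$ maps $Q_j$ into $[3Rj-R,3Rj+R]$, and these intervals are at least $R$ apart. By (2.3), each nonempty $Q_j$ has an index $i(j)$ such that $\Psi_{i(j)}$ is a chart on $Q_j$. Hence there are Lipschitz functions $g_1,\dots,g_d$ such that, on $Q_j$, the function $g_i\circ\Psi_i$ equals $f$ for $i=i(j)$ and equals $0$ otherwise. The remainder
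$$
v=f-\sum_{i=1}^d g_i\circ\Psi_i
$$
is Lipschitz on $\Delta$ and vanishes on $V$.

*Near the cuts.* Let $W(\boldsymbol y)=\sum_i(2\eta-\operatorname{dist}(y_i,\mathcal C))_+$. The Lipschitz function $v/\max\{W,\eta\}$ equals $g_0(\boldsymbol\ell\cdot\boldsymbol y)$ on $U$ for some Lipschitz $g_0$. Since $W\ge\eta$ wherever $v\ne0$, we get $v=Wg_0(\boldsymbol\ell\cdot\boldsymbol y)$ on $U$. On $\Delta\setminus U$, both $v$ and $W$ vanish. ∎

**Theorem 2.2 (Uniform upper bound with $d+2$ nodes).** *If $\boldsymbol f$ is Lipschitz on $\Delta$, there is $\phi\in\mathcal{NN}(k,G,d+2)$ such that*
$$
\max_\Delta|f-\phi|\le C\delta\le C\omega_f(\delta).
$$

*Proof.* The functions in (2.5) do not depend on $k$ or $G$. Apply Lemma 2.1 with degree $k$ to the summands of $S$ and $W$, obtaining $\tilde S$ and $\tilde W$. Fix an interval, independent of $k$ and $G$, that contains all the arguments below. On it, apply the lemma with degree $k$ to $g_1,\dots,g_d$, and with degree $k-1$ to $g_0$. All these approximations have error $O(\delta)$.

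A primitive $\Gamma$ of $\tilde g_0$ is a spline of degree $k$, and so is every linear function. Hence
$$
\phi(\boldsymbol y)=\sum_{i=1}^d\tilde g_i\bigl(y_i+3R\tilde S(\boldsymbol y)\bigr)+\frac{\Gamma\bigl(\boldsymbol\ell\cdot\boldsymbol y+\delta\tilde W(\boldsymbol y)\bigr)-\Gamma(\boldsymbol\ell\cdot\boldsymbol y)}\delta
$$
belongs to $\mathcal{NN}(k,G,d+2)$. The quotient equals
$$
\tilde W(\boldsymbol y)\int_0^1\tilde g_0\bigl(\boldsymbol\ell\cdot\boldsymbol y+\theta\delta\tilde W(\boldsymbol y)\bigr)\,d\theta.
$$
Since $g_0,\dots,g_d$ are Lipschitz, each term of $\phi$ is within $C\delta$ of the corresponding term of (2.5). Finally, Lemma 2.2 with $\rho=\delta$ gives $\delta\le C\omega_f(\delta)$. ∎

## 3. Multistep equations for the discovery of dynamics

We recall the setting of [3, 4]. Let $h=T/N_1$ and $\boldsymbol x_n=\boldsymbol x(nh)$, and let $x_n$ be the component of $\boldsymbol x_n$ corresponding to $f$. Fix an $M$-step LMM of order $p\ge1$ with coefficients $\alpha_m,\beta_m$. Let $m_0$ and $m_1$ be the least and greatest indices with $\beta_m\ne0$, and put
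$$
r=M-m_1,\qquad q=N_1-m_0,\qquad\tau=q-r+1.
$$
The equations for the unknowns $f_r,\dots,f_q$ are
$$
\begin{aligned}
f_n&=\frac1h\sum_{m=0}^p\mu_mx_{n+m},&&r\le n<r+m_1-m_0,\\
\sum_{m=m_0}^{m_1}\beta_mf_{n-m}&=\frac1h\sum_{m=0}^M\alpha_mx_{n-m},&&M\le n\le N_1.
\end{aligned}
$$
The first line consists of the auxiliary conditions, given by a difference formula of order $p$. The integer $N_1$ is large enough for all the samples involved to exist.

Write these $\tau$ equations as $\boldsymbol A_h(f_r,\dots,f_q)^{\mathrm T}=\boldsymbol b_h$. The matrix $\boldsymbol A_h$ is lower triangular, with diagonal entries $1$ in the auxiliary rows and $\beta_{m_0}$ in the others. It is therefore invertible, and its condition number satisfies
$$
\kappa_2(\boldsymbol A_h)=\|\boldsymbol A_h\|_2\|\boldsymbol A_h^{-1}\|_2\ge|\beta_{m_0}|\,\|\boldsymbol A_h^{-1}\|_2. \tag{3.1}
$$

**Definition 3.1 (Grid seminorm).** On $\mathbb R^\tau$, put $\|\cdot\|=\tau^{-1/2}\|\cdot\|_2$. For a function $u$ on $\Delta$, let $\vec u=(u(\boldsymbol x_r),\dots,u(\boldsymbol x_q))^{\mathrm T}$ and $|u|_{2,h}=\|\vec u\|$.

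Both formulas have order $p$ and $\boldsymbol x$ is smooth, so the true values of $f$ satisfy every equation up to $C_0h^p$. Thus
$$
\|\boldsymbol A_h\vec f-\boldsymbol b_h\|\le C_0h^p. \tag{3.2}
$$

## 4. Convergence Analysis

### 4.1. The learned network

The learned network $f_{\mathcal{NN}}$ is any global minimizer over $\mathcal{NN}(k,G,N)$ of the augmented loss
$$
J_{a,h}(u)=\|\boldsymbol A_h\vec u-\boldsymbol b_h\|^2.
$$

**Lemma 4.1 (Comparison).** *For every $\phi\in\mathcal{NN}(k,G,N)$,*
$$
|f_{\mathcal{NN}}-f|_{2,h}\le\kappa_2(\boldsymbol A_h)\Bigl(|\phi-f|_{2,h}+\frac{2C_0}{|\beta_{m_0}|}h^p\Bigr).
$$

*Proof.* Minimality and two applications of (3.2) give
$$
\|\boldsymbol A_h(\vec f_{\mathcal{NN}}-\vec f)\|\le\|\boldsymbol A_h\vec\phi-\boldsymbol b_h\|+C_0h^p\le\|\boldsymbol A_h\|_2\,|\phi-f|_{2,h}+2C_0h^p.
$$
Multiply by $\|\boldsymbol A_h^{-1}\|_2$ and use (3.1). ∎

### 4.2. Error estimates

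Parts (a) and (b) below give Theorem 4.1 of [4]. Part (c) is an additional statement.

**Theorem 4.1.** *Let $\boldsymbol x\in C^\infty([0,T])^d$ solve (1.1), with $\boldsymbol f$ defined on a bounded neighborhood $\Delta'$ of the trajectory. Let $f$ be a component of $\boldsymbol f$, let $k,G,N\ge1$, and let $f_{\mathcal{NN}}\in\mathcal{NN}(k,G,N)$ be a global minimizer of $J_{a,h}$ for an LMM of order $p$. The following hold with $C$ independent of $h,k,G,N$.*

*(a) With $L_G$ the Lipschitz constant of the approximating network in Theorem 2.1, or $L_G=0$ if $f$ is constant on $\Delta$,*
$$
|f_{\mathcal{NN}}-f|_{2,h}<C\kappa_2(\boldsymbol A_h)\bigl(h^p+2R_{\Delta'}N(L_Gd+1)\,\omega_f(\delta)\bigr).
$$

*(b) With $\rho=\delta^{1/(d+4)}$,*
$$
|f_{\mathcal{NN}}-f|_{2,h}<C\kappa_2(\boldsymbol A_h)\bigl(h^p+\omega_f^\Delta(\rho)+\rho\bigr).
$$
*Consequently, if $\kappa_2(\boldsymbol A_h)$ is bounded uniformly in $h$, the error tends to zero as $h\to0$ and $\max\{k,G\}\to\infty$, uniformly in $N$. In particular,*
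$$
\lim_{k,G,N\to\infty,\ h\to0}|f_{\mathcal{NN}}-f|_{2,h}=0.
$$

*(c) If $\boldsymbol f$ is Lipschitz on $\Delta$ and $N\ge d+2$, then*
$$
|f_{\mathcal{NN}}-f|_{2,h}<C\kappa_2(\boldsymbol A_h)\bigl(h^p+\omega_f(\delta)\bigr).
$$
*In this case (1.2) holds for every value $L_G\ge0$.*

*Proof.* If $f$ is constant on $\Delta$, apply Lemma 4.1 to the corresponding constant network.

Otherwise, apply Lemma 4.1 to the network of Theorem 2.1 for the list $\boldsymbol x_r,\dots,\boldsymbol x_q$. The first bound in (2.4) gives (b), and the second gives (a). The limit follows from (2.1) and the uniform continuity of $f$ on $\Delta$. For (c), use the network of Theorem 2.2 instead. Since $h^p>0$, enlarging $C$ makes all the inequalities strict. ∎

**Remark 4.1 (The role of $L_G$).** Shrinking a hidden variable and steepening its outer spline increases the Lipschitz constant without changing the network function. It therefore makes no difference whether $L_G$ is required to be the least Lipschitz constant. For the same reason, (1.2) gives a rate only together with an upper bound on $L_G$, which Theorem 2.1 supplies.

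For fixed $k$, our bound is $L_G=O(G^{1-1/(d+4)})$. Growth of this kind is implicit in [4] as well. At $N=2d+1$, Theorems 2.2 and 2.3 there are compatible only if $L_G\ge cG^{1-1/d}(\log G)^{-1/d}$ for the worst $1$-Lipschitz function on the cube.

Part (c) removes this growth on a trajectory. It covers the Kolmogorov–Arnold width $2d+1$, and its Lipschitz hypothesis is already used in [4, Theorem 4.2]. We do not claim (c) for non-Lipschitz fields or for $N\le d+1$.

**Remark 4.2 (Other approximating networks).** Lemma 4.1 accepts any comparison network, so (1.2) also holds with the constant $L_G$ of any other network that attains the approximation term. For example, suppose that $f$ has a representation of width $N$ in which every univariate function $g$, on its interval $I$, satisfies $\omega_g(|I|\delta)\le C\omega_f(\delta)$. This is the hypothesis that the argument of [4] uses tacitly. Lemma 2.1 and (2.2), summed over the nodes, then give a network with error at most $CN(L_Gd+1)\,\omega_f(\delta)$. Hence (1.2) holds with the $L_G$ of that network too.
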